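# Keeping the regression polynomial, keeping the series stationary: exact expected signature models with full support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected signature (ES) model of Levin, Lyons and Ni asks two things of a univariate time series. The series must be stationary, and the conditional expectation of the truncated signature of the next $q$ observations must be linear in the truncated signature of the last $p$. For equally spaced observations, the second requirement makes conditional moments polynomial. Nonlinear polynomial regressions tend to make an unbounded series explode, so it is not clear how much the model contains.

We show that it contains a great deal. Fix a window $p\ge2$, a horizon $q$ and a finite output level. The law of $p+1$ consecutive values of any stationary series is a weak limit of the corresponding laws of exact ES models, and a limit in total variation if it has a density. These models are uniformly ergodic Markov chains with strictly positive transition densities and arbitrarily light tails. Their input level may grow with the accuracy, and we give no bound on it.

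The statement fails for $p=q=1$. More generally, if the conditional mean of an integrable stationary series with full support is a polynomial of degree $D\ge2$, it cannot contain the $D$-th power of the latest observation. An explicit polynomial that does occur is $\mathbb E[r_{t+1}\mid\mathcal F_t]=-r_{t-1}r_{t-2}(r_{t-1}+r_{t-2})$.

## 1 Introduction

### 1.1 Motivation for exact expected signature models

Levin, Lyons and Ni [12] proposed to forecast a stationary series by regressing the signature of its future linearly on the signature of its recent past. They support the model in two ways. Linear functionals of the signature approximate continuous functions on compact sets, and autoregressions with ARCH errors satisfy the model exactly [12, Sections 3.1 and 4.3]. We ask how far the second result can be extended.

The first result does not settle this. Signature coordinates are polynomials in the observations. A polynomial fitted on a compact set is typically enormous outside it. A series with full support eventually visits the states where this happens, and the model then forces its next conditional moments to be enormous as well. One might therefore expect that an exact ES model with full support must have an affine conditional mean and a quadratic conditional variance.

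### 1.2 Polynomial regression: what stationarity allows

All series in this paper are real valued and equally spaced. For one-step prediction from a single observation, the expectation above is correct, whatever the noise (Corollary 3.2). For any window, almost every polynomial of a given degree $D\ge2$ is excluded as the conditional mean of an integrable stationary series with full support (Theorem 3.1).

Our main result, Theorem 5.1, shows that the remaining polynomials are enough. For every window $p\ge 2$ and every finite horizon and output level, exact ES models with positive transition densities approximate the law of $p+1$ consecutive values of any stationary series, provided the input level is unrestricted.

The mechanism is as follows. A large conditional moment can be supplied by a rare jump to a distant point. We build the polynomials so that they take moderate values on certain distant hypersurfaces, and we aim the jumps at those hypersurfaces. An excursion grows for a bounded number of steps and then ends.

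### 1.3 Literature review on polynomial time series models

The instability of polynomial autoregressions with independent additive noise of unbounded support, and the use of bounded noise to avoid it, are classical themes; see Chan and Tong [5] and Cline and Pu [6]. The ES model requires only that the noise have conditional mean zero, and our construction uses this freedom.

The standard models with unbounded state space and polynomial conditional moments do not raise degrees. Examples are Sentana's quadratic ARCH model [14] and the polynomial processes of Cuchiero, Keller-Ressel and Teichmann [7]; for discrete time, see [1]. Later work on signature regression concerns estimation, approximation rates and sliding windows [8, 9, 10]. We know of no earlier integrable stationary univariate series with positive transition densities and a nonlinear polynomial conditional mean.

Several of our ideas have precedents. Adjusting a moment by a small distant mass is the device of Bahadur and Savage [3]. Repeatedly splitting a point into a convex combination recalls the bi-martingales of Aumann and Hart [2]. Bickel and Bühlmann [4] determined the closure of the class of linear processes, which is the analogue of our question. The facts about moments in Section 2.3 are classical [11].

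### 1.4 The outline of the paper

Section 2 recalls the ES model and collects some elementary tools. Section 3 gives an obstruction to stationarity, a sufficient condition for it, and the cubic example. Section 4 constructs polynomial moments of all orders and shows how to return from any state while respecting finitely many of them. Section 5 proves the approximation theorem.

## 2 Preliminaries

### 2.1 The signature of a time series and the ES model

The time-joined path of $y=(y_1,\dots,y_j)$ moves vertically from height $0$ to $y_1$, horizontally by one unit, vertically to $y_2$, and so on. Its signature is
$$S(y)=e^{y_1e_2}\otimes e^{e_1}\otimes e^{(y_2-y_1)e_2}\otimes\cdots\otimes e^{e_1}\otimes e^{(y_j-y_{j-1})e_2}.$$
We write $S^n(y)$ for its truncation at level $n$. The next lemma is essentially contained in [12, Section 4].

**Lemma 2.1.** *Each coordinate of $S^m(y)$ is a polynomial in $y$ of degree at most $m$. Each polynomial in $y$ of degree $D$ is a linear functional of $S^{jD}(y)$.*

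*Proof.* The first claim follows from the formula. With $y_0=0$, the coordinate of the word $1^k2$ is $\sum_i(i-1)^k(y_i-y_{i-1})/k!$. For $0\le k<j$ these equations form a Vandermonde system, so each $y_i$ is linear in $S^j(y)$. The shuffle identity then handles products. ∎

Let $\mathcal F_t=\sigma(r_s:s\le t)$ and $X_t=(r_t,r_{t-1},\dots,r_{t-p+1})$. Stationary always means strictly stationary.

**Definition 2.2.** A stationary series with $\mathbb E|r_0|^m<\infty$ satisfies $ES(p,q,n,m)$ if there is a linear map $\Lambda$ such that
$$\mathbb E\big[S^m(r_{t+1},\dots,r_{t+q})\mid\mathcal F_t\big]=\Lambda\, S^n(r_{t-p+1},\dots,r_t).$$

Our $p$ counts the observations in the window, so it exceeds the parameter $p$ of [12] by one.

### 2.2 Markov chains of order $p$

**Notation 2.3.** For $x\in\mathbb R^p$ put $x'=(x_1,\dots,x_{p-1})$ and $x''=(x_2,\dots,x_p)$. A new observation $z$ moves the state $x$ to $(z,x')$. We write $|x|$ for the maximum norm, $|x|_2$ for the Euclidean norm, and $\|\cdot\|$ for the total variation norm. For functions of $x$, the relation $u\preceq v$ means
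$$|u(x)|\le C(1+|x|)^C\,v(x)$$
with $C$ independent of $x$.

Call a Borel set $U\subset\mathbb R^p$ *admissible* if, for every $x$, we have $(z,x')\in U$ for almost every $z$. The complement of such a set is null. A *kernel* $K$ on $U$ assigns to each $x\in U$ an absolutely continuous law $K(x,dz)$ for the next observation. It defines a Markov chain $X_t$ on $U$, and we call $(r_t)$ a Markov chain of order $p$. If the densities are strictly positive, then in stationarity every finite block of observations has an almost everywhere positive density.

We use Doeblin's criterion [13, Chapter 16]. Suppose a transition operator $P$ satisfies $P^j(x,\cdot)\ge c\lambda$ for all $x$, with $c>0$ and $\lambda$ a probability measure. Then $P^j$ contracts total variation distances by the factor $1-c$. So the chain is uniformly ergodic, and its invariant law $\pi$ satisfies
$$\|\mu-\pi\|\le (j/c)\,\|\mu P-\mu\| \tag{2.1}$$
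for every probability measure $\mu$.

All choices below can be made Borel in $x$. Each is explicit, or comes from a triangulation of a polytope, or is the first suitable member of a countable list.

### 2.3 Moments and polynomials

For a set $T$ of $k+2$ distinct reals, the *divided difference* is the signed measure
$$\Delta_T=\sum_{y\in T}\frac{\delta_y}{\prod_{\tilde y\in T\setminus\{y\}}(y-\tilde y)} .$$
It annihilates polynomials of degree at most $k$. It gives the value $1$ to every monic polynomial of degree $k+1$.

**Lemma 2.4.** *Let $\mu_x$, for $x$ in a compact set, be probability measures with positive densities on a compact interval $J$, and suppose their moments are continuous in $x$. For each $k\ge1$ there are $c>0$ and a finite set $T\subset\operatorname{int}J$, with at least $k+1$ points, with the following property. Each $\mu_x$ has the same moments up to order $k$ as a probability measure on $T$ whose masses are all at least $c$.*

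*Proof.* No nonzero polynomial that is nonnegative on $J$ has zero integral against $\mu_x$. So the moment vector of $\mu_x$ is interior to the convex hull of $\{(z,\dots,z^k):z\in\operatorname{int}J\}$. By compactness, all these vectors are interior to the hull of the points coming from one finite set $T$. They stay in that hull if we subtract a sufficiently small fixed multiple of the uniform measure on $T$ and renormalise. ∎

**Lemma 2.5.** *Let $v:\mathbb R^p\to\mathbb R$ satisfy $v\preceq1$ and be continuous on a neighbourhood of a compact set $E$. For each $\eta>0$ there is a polynomial $W$ with $W\ge v+\eta$ everywhere and $W\le v+3\eta$ on $E$.*

*Proof.* Using a cutoff, choose a continuous $\tilde v\ge v$ with $\tilde v\preceq1$ and $\tilde v=v$ on $E$. Let $E\subset\{|x|_2\le s\}$ with $s>0$. Choose a polynomial within $\eta/2$ of $\tilde v+2\eta$ on $\{|x|_2\le3s\}$, and add $(|x|_2/2s)^{2M}$ with $M$ large. ∎

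## 3 A general framework for stationarity

### 3.1 An obstruction

**Theorem 3.1.** *Let $(r_t)$ be stationary with $\mathbb E|r_0|^k<\infty$ for an integer $k\ge1$. Suppose that $\mathbb E[r_{t+1}^k\mid\mathcal F_t]=f(X_t)$, where $f$ is a polynomial of total degree $D>k$ in which $x_1^D$ has a nonzero coefficient. Then there are constants $A,A'$ such that $X_t$ almost surely avoids the nonempty open set*
$$\mathcal C=\{x:\ |x_1|>A',\ |x_1|>A|x_j|\text{ for }2\le j\le p\}.$$

*Proof.* Let $c$ be the coefficient of $x_1^D$. Choose $A\ge1$, and then $A'$, so large that on $\mathcal C$
$$|f(x)|\ge\tfrac12|c||x_1|^D\ge(A^k+2)|x_1|^k .$$
If $X_t\in\mathcal C$ and $|r_{t+1}|>A|r_t|$, then $X_{t+1}\in\mathcal C$. Put $V(x)=|x_1|^k\mathbf 1_{\mathcal C}(x)$. On the event $X_t\in\mathcal C$,
$$\mathbb E[V(X_{t+1})\mid\mathcal F_t]\ge|f(X_t)|-A^k|r_t|^k\ge2V(X_t).$$
Stationarity gives $\mathbb EV(X_0)\ge2\,\mathbb EV(X_0)$. This expectation is finite, so it is zero. ∎

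**Corollary 3.2.** *If $(r_t)$ satisfies $ES(1,1,n,m)$ and $r_0$ is unbounded, then for each $k\le m$ its $k$-th conditional moment is a polynomial of degree at most $k$. So the conditional mean is affine and, if $m\ge2$, the conditional variance has degree at most two.*

*Proof.* The nonzero coordinates of $S^m(r_{t+1})$ are $r_{t+1}^k/k!$ for $k\le m$. Apply Lemma 2.1 and Theorem 3.1 with $p=1$. ∎

**Remark 3.3.** The mean $0.2r_{t-2}+0.1r_t(r_{t-1}-r_t)$, simulated in [12, Section 5], contains $r_t^2$. Whatever the noise, it is not the conditional mean of an integrable stationary series whose triples have full support.

### 3.2 From return in finite time to stationarity

Let $\mathcal T$ be a finite family of pairs $(\varphi,F)$ of polynomials on $\mathbb R^p$. A kernel $K$ on $U$ *fits* $\mathcal T$ if
$$\int\varphi(z,x')\,K(x,dz)=F(x)\qquad\text{for all }x\in U,\ (\varphi,F)\in\mathcal T.$$

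**Lemma 3.4.** *Let $I$ be a compact interval and let $U\supset I^p$ be admissible. Let $K_*$ have a transition density on $I^p\times I$ that is bounded away from zero. Fix an integer $N$ and a continuous increasing function $H$ with $H(s)\ge s$.*

*Suppose that for every continuous $\beta:[0,\infty)\to(0,1)$ there are a kernel $K_\beta$ on $U$ that fits $\mathcal T$, and a set of transitions called good, such that:*

1. *$K_\beta=K_*$ on $I^p$, and $K_\beta(x,\cdot)$ is carried by $\{|z|\le H(|x|)\}$;*
2. *a transition from $x$ is good with probability at least $1-\beta(|x|)$;*
3. *any $N$ consecutive good transitions end in $I^p$.*

*Then for every continuous increasing $\Phi\ge1$ and every $\theta>0$ there is a uniformly ergodic kernel $K$ on $U$, with strictly positive densities, that fits $\mathcal T$. If $\pi$ is its invariant law, then*
$$\sup_{x\in I^p}\|K(x,\cdot)-K_*(x,\cdot)\|\le\theta,\qquad\int_{\mathbb R^p\setminus I^p}\Phi(|x|)\,d\pi\le\theta .$$

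*Proof.* Write $H^j$ for the $j$-th iterate of $H$. Put $\Psi=\Phi\circ H^{N+1}$ and $\beta=\epsilon/\Psi$, where $\epsilon\le1/2$ will be small. Choose a strictly positive probability density $\psi$ on $\mathbb R$ with all moments finite and $\int\Psi(|z|)\psi(z)\,dz<\infty$.

Let $d$ bound the degrees of the polynomials $\varphi$ in $\mathcal T$. Since $K_\beta(x,\cdot)$ has a density, its Hankel moment matrices are invertible. Hence there is a polynomial $\chi_x$ of degree at most $d$ with
$$\int z^j\chi_x(z)\,K_\beta(x,dz)=\int z^j\psi(z)\,dz,\qquad0\le j\le d.$$
Define
$$\eta(x)=\frac{\beta(|x|)}{1+\max_{|z|\le H(|x|)}|\chi_x(z)|},$$
$$K(x,dz)=\big(1-\eta(x)\chi_x(z)\big)K_\beta(x,dz)+\eta(x)\psi(z)\,dz .$$
This is a probability kernel with strictly positive densities, within $2\epsilon$ of $K_\beta$ in total variation. Its moments up to order $d$ are those of $K_\beta$, so it fits $\mathcal T$.

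Call a step *exceptional* if it uses the second component of $K$, or uses the first and is not good. Then
$$\mathbb E_x\big[\Phi(H^N(|X_1|));\ \text{the step is exceptional}\big]\le2\beta(|x|)\Psi(|x|)+\beta(|x|)\Big(\Psi(|x|)+\int\Psi(|z|)\psi(z)\,dz\Big).$$
The right side is at most $C\epsilon$, with $C$ independent of $x$ and $\epsilon$.

If $X_N\notin I^p$, then some step was exceptional. If the last such step ended at $X_j$, then $|X_N|\le H^N(|X_j|)$. Summing over $j$ gives
$$\sup_{x\in U}\mathbb E_x\big[\Phi(|X_N|);\ X_N\notin I^p\big]\le CN\epsilon. \tag{3.1}$$

For small $\epsilon$, the chain is therefore in $I^p$ at time $N$ with probability at least $1/2$. On $I^p$ we have $K\ge K_*/2$. So the law of $X_{N+p}$ dominates a fixed positive multiple of Lebesgue measure on $I^p$, and Doeblin's criterion applies. To finish, integrate (3.1) against $\pi$ and take $\epsilon$ small. ∎

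### 3.3 An illustrative example: a cubic autoregression

**Theorem 3.5.** *For every continuous increasing $\Phi$ there is a stationary, uniformly ergodic Markov chain of order three, with strictly positive transition densities, all moments finite and $\mathbb E\Phi(|r_0|)<\infty$, such that*
$$\mathbb E[r_{t+1}\mid\mathcal F_t]=-r_{t-1}r_{t-2}(r_{t-1}+r_{t-2}).$$

*Proof.* Put $f(x)=-x_2x_3(x_2+x_3)$ and $H(s)=2s^3+s+1$. Write $u_t=f(X_{t-1})$ for the required mean of $r_t$. Both $u_t$ and $u_{t+1}$ are known at time $t-1$.

We first give a strategy that has these means and takes any state to $0$ in ten steps. Suppose we simply set $r_t=u_t$. If $u_1$ and $u_2$ have the same sign, then $u_4$ has the opposite sign. So among $u_1,\dots,u_4$, either one vanishes or two consecutive terms $u_t,u_{t+1}$ have opposite signs.

In the second case, change the rule at times $t$ and $t+1$. Let $b=\max(|u_t|,|u_{t+1}|)$. Draw $r_t$ from $\{0,b\operatorname{sgn}u_t\}$ with mean $u_t$. If $r_t\ne0$, draw $r_{t+1}$ from $\{0,-r_t\}$ with mean $u_{t+1}$. At all other times follow the means. In every outcome $u_{t+3}=0$.

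In both cases $r_T=0$ for some $T\le6$, and we follow the means afterwards. Then $r_s=0$ for all $s\ge T+2$, so $X_{10}=0$. Every step satisfies $|r_s|<H(|X_{s-1}|)$.

We now turn the strategy into a kernel. Let $I=[-\frac14,\frac14]$ and $U_0=\operatorname{int}I^3$. Define
$$Y_j(x)=\{z:|z|<H(|x|),\ (z,x')\in U_j\},$$
$$U_{j+1}=U_j\cup\{x:f(x)\in\operatorname{conv}Y_j(x)\}.$$
Suppose $U_j$ is open and $f(x)\in\operatorname{conv}Y_j(x)$. Then $Y_j(x)$ contains points strictly on both sides of $f(x)$, and the same points serve for nearby states. By induction, every $U_j$ is open. The strategy shows that $U_{10}=\mathbb R^3$.

For $x\in I^3$, use the density $2(1+48f(x)z)$ on $I$. It has mean $f(x)$ and is at least $5/4$. For any other $x$, take $j$ with $x\in U_{j+1}\setminus U_j$. Choose two intervals in $Y_j(x)$, one on each side of $f(x)$, and mix their uniform laws so that the mean is $f(x)$.

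Declare all these transitions good. Lemma 3.4 applies with $N=10$, $\mathcal T=\{(x_1,f)\}$ and the weight $\max(\Phi(s),e^s)$. ∎

## 4 Time series models with polynomial moments

Throughout this section we fix $p\ge2$ and $q,m\ge1$. We also fix an interval $I=[-L,L]$ and a continuous, strictly positive transition density $g$ on $I^p\times I$. We shall change $g$ slightly and extend it to a kernel that meets the hypotheses of Lemma 3.4.

### 4.1 The set-up

Let $c=L+2$, $Z=\{c,c+1,\dots,c+m\}$ and $R=c+m+1$. Let $\nu$ be the uniform law on $Z$. Excursions will first be brought to $Z$, and from there back to $I$. We begin by preparing the second part of this journey.

Let $\mathcal A=\{\alpha\in\mathbb N_0^q:\sum_i\alpha_i\le m\}$ and $\nu_\alpha=\int w^\alpha\,\nu^{\otimes q}(dw)$. The matrix $(w^\alpha)_{\alpha\in\mathcal A,\,w\in Z^q}$ has independent rows, and it maps the uniform probability vector to $(\nu_\alpha)$. Hence there is $\delta_0>0$ with the following property.

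**(P)** If $|V_{\alpha w}-w^\alpha|\le\delta_0$ and $|v_\alpha-\nu_\alpha|\le\delta_0$ for all $\alpha$ and $w$, then $V\lambda=v$ has a positive solution $\lambda$, depending continuously on $(V,v)$.

Choose $\delta\in(0,\frac14)$ so that $|u^\alpha-w^\alpha|\le\delta_0$ whenever $w\in Z^q$, $|u-w|\le\delta$ and $\alpha\in\mathcal A$. For each word $w$ over $Z$ of length between $1$ and $q$, choose a nondegenerate closed interval $J_w\subset(w_1,w_1+\delta)$, with all these intervals disjoint. Put $J_\emptyset=I$, and let $Y$ be the union of all the $J_w$, including $I$.

Choose $\gamma>0$ so that the closed $\gamma$-neighbourhoods of these intervals are disjoint, miss $Z$, and lie in $[-R,R]$. Define the compact sets
$$S_k=\{x:\operatorname{dist}(x_1,Y)\le2^{-k}\gamma,\ |x''|\le R+2^{-k}\},\qquad S_\infty=\bigcap_kS_k .$$
Note that $S_{k+1}\subset\operatorname{int}S_k$.

We extend $g$ to a density $g_0(x,\cdot)$ on an interval $J(x)$, for each $x\in S_0$.

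- If $x_1$ is within $\gamma$ of $I$, put $J(x)=I$ and use $g$ at the point of $I^p$ nearest to $x$ in the Euclidean norm.
- If $x_1$ is within $\gamma$ of $J_w$, where $w=(w_1,\dots,w_j)$, put $J(x)=J_{(w_2,\dots,w_j)}$ and use the uniform density.

Thus a series that enters $J_w$ spells out $w$ approximately and then stays in $I$. The function $g_0$ is continuous on its domain and bounded below there by some $\kappa>0$. Fix $0<\varepsilon<\kappa/2$.

Finally, choose $\rho>R$ with $|x''|_2<\rho$ on $S_0$. For $y\in\mathbb R^{p-1}$ put $a_0(y)=2\rho+1+|y|_2^2$.

### 4.2 The construction of the moments

We shall choose polynomials $a_0\le a_1\le a_2\le\cdots$ on $\mathbb R^{p-1}$ and polynomials $W_1,W_2,\dots$ on $\mathbb R^p$. They determine
$$G_k(x)=\prod_{\zeta\in Z}(x_1-\zeta)\prod_{j=1}^k\big(x_1-a_j(x'')\big),\qquad B_k=\{x:x_1>a_k(x'')-1\},$$
and the hypersurfaces
$$\Gamma_0=\{x_1\in Z\},\qquad\Gamma_k=\{x_1=a_k(x'')\}\quad(k\ge1).$$
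The open sets $B_k$ decrease and miss $S_0$. Each $G_k$ vanishes on $\Gamma_0,\dots,\Gamma_k$ and has no zero on $S_0$. For $k\geq1$, an observation $z\ge a_k(x')$ puts the next state in $B_k$, and $z=a_k(x')$ puts it on $\Gamma_k$.

Let $\omega_0=1$, and for $k\ge1$ let
$$\omega_k(z)=(z-c)\prod_{j=1}^{k-1}\big(z-a_j(x')\big).$$
Define a linear functional $\ell_x$ on polynomials in $z$ by
$$\ell_x(1)=1,\qquad\ell_x(\omega_k)=\int\omega_k\,d\nu+G_k(x)^2W_k(x)\quad(k\ge1). \tag{4.1}$$
Since $\omega_k$ is monic of degree $k$, each $\ell_x(z^k)$ is a polynomial in $x$. On $\Gamma_0$, the functional $\ell_x$ is integration against $\nu$.

**Lemma 4.1.** *The polynomials $a_k$ and $W_k$ can be chosen so that the following holds. For every $k\ge0$ and $x\in\mathbb R^p$ there is a probability measure $\mu_k(x)$ that agrees with $\ell_x$ on polynomials of degree at most $k$. These measures have the properties below, with constants that may depend on $k$.*

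**(A)** *For $x\in S_k$, the measure $\mu_k(x)$ has a density $g_k(x,\cdot)$ on $J(x)$. It is jointly continuous, and $|g_k-g_0|\le(1-2^{-k})\varepsilon$.*

**(B)** *For $x\notin S_k$, the measure $\mu_k(x)$ is carried by finitely many points, each of size $\preceq1$. Among them are $k+1$ marked points, whose mutual distances are bounded below and whose masses are $\succeq G_k^2$. Moreover,*
$$|\mu_k(x)-\nu|\big(\{z:\omega_{k+1}(z)\ne0\}\big)\preceq G_k^2. \tag{4.2}$$

**(C)** *There are points $b_j(x)\ge a_j(x')$, defined for $x\notin S_j$, with equality on $B_j$. For $1\le j\le k$, the mass of $\mu_k(x)$ at $b_j(x)$ is $\preceq G_j^2$.*

- *If $x\notin S_0$, the marked points are $c,b_1(x),\dots,b_k(x)$, and they carry $\mu_k(x)-\nu$.*
- *If $x\in S_0\setminus S_k$, each point in (B) is interior to $J(x)$ or is one of the $b_j(x)$, $j\le k$.*

*Proof.* For $k=0$, use $g_0$ on $S_0$ and $\nu$ elsewhere. Suppose the construction has reached order $k$. Then $\omega_{k+1}$ is already determined.

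*Step 1: the new polynomials.* Put
$$D(x)=\int\omega_{k+1}\,d\big(\mu_k(x)-\nu\big),\qquad\bar G(x)=G_k(x)\big(x_1-a_k(x'')\big).$$
By (A), $D$ is continuous on $S_k$. By (A) and (B), $D\preceq G_k^2$ everywhere. By (C), $D=0$ on $B_k$, because the marked points there are the roots of $\omega_{k+1}$. Off $B_k$ we have $\bar G^2\ge G_k^2$. Consequently $D=v\bar G^2$ for a function $v\preceq1$ that is continuous on $S_k$ and vanishes on $B_k$.

Let $\eta>0$ be small. Apply Lemma 2.5 to the function equal to $v$ on $S_k$ and to $|v|$ elsewhere. This gives a polynomial $W=W_{k+1}$ with
$$W\ge v+\eta\ \text{ on }S_k,\qquad W\ge|v|+\eta\ \text{ off }S_k,\qquad W\le v+3\eta\ \text{ on }S_{k+1}.$$
Only now do we choose
$$a_{k+1}(y)=a_k(y)+(|y|_2/\rho)^{2M},$$
with $M$ large. The order of these choices matters: $W$ does not depend on $M$.

By (4.1), we must raise the moment of order $k+1$ of $\mu_k(x)$ by
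$$e(x)=G_{k+1}(x)^2W(x)-D(x),$$
and leave the lower moments unchanged. Off $B_k$ we have $G_{k+1}^2\ge\bar G^2$, so $|D|\le|v|G_{k+1}^2$ everywhere. On $S_0$ we have $G_{k+1}\to\bar G$ uniformly as $M\to\infty$, and $\bar G$ has no zero there. Hence, for large $M$,
$$\tfrac12\eta\,G_{k+1}^2\le e\le(|W|+|v|)\,G_{k+1}^2\quad\text{on }\mathbb R^p, \tag{4.3}$$
and $e\le4\eta\max_{S_0}\bar G^2$ on $S_{k+1}$.

*Step 2: states in $S_{k+1}$.* Let $\chi$ be the Legendre polynomial of degree $k+1$ on $J(x)$, normalised by $\int_{J(x)}z^{k+1}\chi(z)\,dz=1$. Put $g_{k+1}=g_k+e\chi$. This has the required moments. There are only finitely many intervals $J(x)$, so (A) holds if $\eta$ was chosen small enough.

*Step 3: the other states.* For $x\in S_k\setminus S_{k+1}$, use Lemma 2.4 to replace $\mu_k(x)$ by a finitely supported measure with the same moments up to order $k+1$. Mark $k+1$ of its points. This leaves $D$ unchanged. Since $G_k^2$ is bounded above and away from zero on $S_0$, property (B) at order $k$ now holds for every $x\notin S_{k+1}$.

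For such $x$, let $y_0,\dots,y_k$ be the marked points. For a new point $b$, put
$$\mu_{k+1}(x)=\mu_k(x)+e(x)\,\Delta_{\{y_0,\dots,y_k,b\}} .$$
This signed measure has the required moments. We must choose $b$ to make it nonnegative.

Suppose $b\ge2$, and that $b$ is at least twice the modulus of each existing point. Then the divided difference has weight between $(2b)^{-k-1}$ and $1$ at $b$. Its weight at each $y_i$ has modulus at most $C/b$. By (4.3) and the lower bound on the marked masses, there is a constant $C_1$, independent of $M$, such that the inequality
$$b\ge C_1(1+|x|)^{C_1}\Big(1+\big(x_1-a_{k+1}(x'')\big)^2\Big) \tag{4.4}$$
guarantees these conditions on $b$ and leaves each marked point at least half its mass.

On $B_{k+1}$ we have $|x|=x_1>2\rho$ and $|x_1-a_{k+1}(x'')|\le x_1$. So the right side of (4.4) is bounded there by a polynomial in $x_1$ that does not depend on $M$. Since $p\ge2$, the vector $x'$ contains $x_1$, and therefore
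$$a_{k+1}(x')\ge(x_1/\rho)^{2M}.$$
Thus, for large $M$, the choice $b=a_{k+1}(x')$ satisfies (4.4) throughout $B_{k+1}$.

Fix such an $M$. For every $x\notin S_{k+1}$, let $b_{k+1}(x)$ be the larger of $a_{k+1}(x')$ and the right side of (4.4), and mark this point. Then $\mu_{k+1}(x)\ge0$ and $b_{k+1}\preceq1$.

*Step 4: the bounds.* By (4.3), the new marked mass is $\succeq G_{k+1}^2$. The old marked masses are $\succeq G_k^2\succeq G_{k+1}^2$. Also
$$\|\mu_{k+1}(x)-\mu_k(x)\|\preceq G_{k+1}^2\preceq G_j^2\qquad(j\le k+1),$$
which gives the mass bounds in (C). The rest of (C) holds by construction.

Finally, the left side of (4.2) at order $k$ vanishes on $B_k$. Off $B_k$ it is $\preceq G_k^2\le G_{k+1}^2$. Every root of $\omega_{k+1}$ is a root of $\omega_{k+2}$, so the last display gives (4.2) at order $k+1$. ∎

### 4.3 The return to the original interval

For $\alpha\in\mathcal A$, let $\sigma\alpha=(\alpha_2,\dots,\alpha_q,0)$. Starting from $\varphi_0=F_0=1$, define recursively
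$$\varphi_\alpha(x)=x_1^{\alpha_1}F_{\sigma\alpha}(x),\qquad F_\alpha(x)=\ell_x\big(\varphi_\alpha(\cdot,x')\big).$$
These are polynomials. Let $\mathcal T=\{(\varphi_\alpha,F_\alpha):\alpha\in\mathcal A\}$, and let $d\ge1$ bound the degrees of the $\varphi_\alpha$.

If the kernel of a chain fits $\mathcal T$ and all its moments are finite, the tower property gives
$$\mathbb E\big[r_{t+1}^{\alpha_1}\cdots r_{t+q}^{\alpha_q}\mid\mathcal F_t\big]=F_\alpha(X_t),\qquad\alpha\in\mathcal A. \tag{4.5}$$
The same calculation applies to the transition laws $\mu_d(x)$ on each of the invariant sets $S_\infty$ and $\Gamma_0$. On $\Gamma_0$ it gives $F_\alpha=\nu_\alpha$.

**Lemma 4.2.** *The hypotheses of Lemma 3.4 hold for this family $\mathcal T$, with $U=\{G_d\ne0\}$ and with $K_*$ given by $g_d$ on $I^p\times I$.*

*Proof.* The set $U$ contains $I^p$. It is admissible because $G_d$ is monic in $x_1$.

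Let $O$ be the set of states whose coordinates are all at distance less than $\delta_1$ from $Z$. Choose $\delta_1>0$ so small that $O$ misses $S_0$, lies in $[-R,R]^p$, and satisfies $|F_\alpha-\nu_\alpha|\le\delta_0$ on $O$ for all $\alpha$.

Let $\beta$ be given. By (C), the mass of $\mu_d(x)$ on the points $b_j(x)$ with $j\ge k$ is $\preceq G_k^2$. So for $0\le k\le d$ there is an open set $A_k\supset\Gamma_k$ on which this mass is at most $\beta(|x|)/2$. We may require that $A_0$ miss $S_0$ and that $A_k\subset B_k$ for $k\ge1$.

We define $K_\beta(x,\cdot)$ for $x\in U$ in three cases.

*Case 1: $x\in S_d$.* Use $\mu_d(x)$.

*Case 2: $x\in O$.* If $z\in J_w$ with $w\in Z^q$, then $(z,x')\in S_\infty$. Under $\mu_d$, the value $z$ and the next $q-1$ observations lie within $\delta$ of $w_1,\dots,w_q$. By (4.5) on $S_\infty$,
$$|\varphi_\alpha(z,x')-w^\alpha|\le\delta_0 .$$
Apply (P), taking for $V_{\alpha w}$ the average of $\varphi_\alpha(\cdot,x')$ over $J_w$, and taking $v_\alpha=F_\alpha(x)$. The equation for $\alpha=0$ says that the resulting weights $\lambda_w$ sum to one. Mix the uniform laws on the $J_w$ with these weights.

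*Case 3: all other $x$.* Since $G_d(x)\ne0$, the $d+1$ marked points of $\mu_d(x)$ have positive masses. Spread each atom $y$ uniformly over $[y-\tau,y+\tau]$. Then adjust the marked masses to restore the moments of orders $0,\dots,d$. The matrix of this linear system tends to an invertible Vandermonde matrix as $\tau\to0$, so the adjustments tend to zero.

Choose $\tau=\tau(x)\le1$ so small that the intervals are disjoint and no mass changes by more than half. Require also that, whenever $(y,x')$ lies in one of the open sets
$$A_k,\quad B_k\quad(k\le d),\qquad\{\operatorname{dist}(x_1,Z)<\delta_1\},\qquad\{x_1\in\operatorname{int}Y\},$$
so does $(z,x')$ for all $|z-y|\le\tau$.

The resulting kernel fits $\mathcal T$. By (B), condition 1 of Lemma 3.4 holds with a polynomial $H$ that does not depend on $\beta$.

Declare all transitions into the intervals used above to be good, with one exception. From a state in $A_k\setminus O$, a transition into the interval around $b_j(x)$ is not good if $j\ge k$. Condition 2 follows by considering the smallest $k$ with $x\in A_k$.

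For condition 3, property (C) shows that good transitions act as follows.

| State in | Destination | Steps, at most |
|---|---|---|
| $S_0$ | $S_\infty\cup B_1$ | $p$ |
| the complement of $S_0\cup O$ | $A_0\cup B_1$ | $1$ |
| $B_k$, $1\le k<d$ | $A_0\cup\dots\cup A_k\cup B_{k+1}$ | $1$ |
| $B_d$ | $A_0\cup\dots\cup A_d$ | $1$ |
| $A_k$, $k\ge1$ | $A_0\cup\dots\cup A_{k-1}$ | $1$ |
| $A_0$ | $O$ | $p$ |
| $O$ | $S_\infty$ | $1$ |
| $S_\infty$ | $I^p$ | $q+p$ |

For the first row, a step from $S_0$ either enters $B_1$, or produces an observation in $Y$ and stays in $S_0$. After $p$ observations in $Y$, the state is in $S_\infty$. For the sixth row, a good step from $A_0\setminus O$ stays in $A_0$ and produces an observation within $\delta_1$ of $Z$.

Good steps never leave $I^p$. So condition 3 holds with $N=3p+2d+q+1$. ∎

## 5 The link between stationary time series and the ES model

**Theorem 5.1.** *Let $p\ge2$ and $q,m\ge1$, and let $\Phi$ be continuous and increasing. For every stationary real series $(r_t)$ there are stationary series $(r^{(j)}_t)$, $j\ge1$, with the following properties.*

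1. *Each is a uniformly ergodic Markov chain of order $p$ with strictly positive transition densities. All its moments are finite, and $\mathbb E\Phi(|r_0^{(j)}|)<\infty$.*
2. *For each of them, the conditional expectation of any polynomial of degree at most $m$ in the next $q$ observations is a polynomial in the last $p$. In particular, $r^{(j)}$ satisfies $ES(p,q,n_j,m)$ for some finite $n_j$.*
3. *The law of $(r^{(j)}_0,\dots,r^{(j)}_p)$ converges weakly to that of $(r_0,\dots,r_p)$. The convergence is in total variation if the latter has a density. Moreover, $\mathbb E|r_0^{(j)}|^s\to\mathbb E|r_0|^s$ for every $s>0$.*

*Proof.* We may assume that $\Phi(s)\ge e^s$.

We first reduce to a bounded series. Let $\hat r_t$ be the point of $I=[-L,L]$ nearest to $r_t$. Given the series, draw $\tilde r_t$ independently for each $t$ from the law $N(\hat r_t,\tau^2)$ conditioned on $I$. The series $(\tilde r_t)$ is stationary.

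Let $L\to\infty$, with $\tau\to0$ sufficiently fast. Then $(\tilde r_t)$ converges to $(r_t)$ in all the senses of item 3. For the moments, $|\hat r_0|$ increases to $|r_0|$, and all moments of $\tilde r_0-\hat r_0$ tend to zero. For total variation, the probability that any of $p+1$ values is clipped tends to zero. The smoothing acts as an approximate identity on the density of the unclipped part.

A block of $p+1$ values of $(\tilde r_t)$ has a continuous, strictly positive density on $I^{p+1}$. Let $g$ be the conditional density of its last value given the first $p$. By stationarity, the law $\pi_g$ of $p$ consecutive values is invariant for $g$. So the stationary chain with transition density $g$ has the same law of $p+1$ values as $(\tilde r_t)$. It remains to approximate this chain.

Apply Section 4 to $g$, with a small $\varepsilon$. Lemmas 4.2 and 3.4 give a kernel $K$, with invariant law $\pi$, whose stationary chain satisfies item 1. Equation (4.5) and Lemma 2.1 give item 2.

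On $I^p$, the kernel $K$ is within $2L\varepsilon+\theta$ of $g$ in total variation. Also $\pi(I^p)\ge1-\theta$. Let $P_g$ be the transition operator of $g$, and let $\mu$ be $\pi$ conditioned on $I^p$. Then
$$\|\mu P_g-\mu\|=O(\varepsilon+\theta).$$
Doeblin's criterion holds for $P_g^p$, so (2.1) gives $\|\pi-\pi_g\|=O(\varepsilon+\theta)$. The constants depend only on $g$, $p$ and $L$. The same bound follows for the laws of $p+1$ consecutive values.

Finally, the stationary chain of $K$ satisfies $\mathbb E[e^{|r_0|};\,r_0\notin I]\le\theta$. So the one-dimensional laws are also close in total variation weighted by $e^{|z|}$. Choosing $\varepsilon$ and $\theta$ after $L$ and $\tau$ gives item 3. ∎

**Corollary 5.2.** *In Theorem 5.1, suppose that $(r_0,\dots,r_p)$ has a density.*

*(a) If $\mathbb E|r_0|<\infty$, the polynomial conditional means $f_j$ of the series $r^{(j)}$ satisfy $f_j(X_0)\to\mathbb E[r_1\mid X_0]$ in probability.*

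*(b) If $(r_t)$ is Markov of order $p$, all finite-dimensional laws converge in total variation. Hence a test based on finitely many observations that has level $\alpha$ at every $ES(p,q,n,m)$ chain with positive transition densities, for every $n$, has power at most $\alpha$ at $(r_t)$.*

*Proof.* Let $h_j(z,x)$ and $h(z,x)$ be the joint densities of the next observation and the present state. Convergence in $L^1$, together with convergence of the first absolute moments, gives $\int(1+|z|)|h_j-h|\to0$. Both the numerator and the denominator of
$$f_j(x)=\int z\,h_j(z,x)\,dz\Big/\int h_j(z,x)\,dz$$
therefore converge in $L^1(dx)$. This proves (a).

For (b), let $K_j$ and $K$ be the kernels, and let $\pi$ be the law of $X_0$. Then
$$\int\|K_j(x,\cdot)-K(x,\cdot)\|\,d\pi\le2\|h_j-h\|_{L^1}.$$
Replacing one transition at a time gives convergence for blocks of any fixed length. ∎

**Remark 5.3.** The restriction $p\ge2$ cannot be removed. For $p=q=1$, Corollary 3.2 would make every $f_j$ affine. The argument for Corollary 5.2(a) would then force the regression function of the target series to be affine.

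**Remark 5.4.** The construction uses innovations whose shape depends strongly on the state, so it does not stabilise a fitted polynomial driven by independent additive noise. We have not bounded the levels $n_j$. We also leave two existence questions open for stationary series with positive transition densities and all moments finite:

- Can the conditional mean be a polynomial of degree exactly two?
- Can a single series with a nonlinear conditional mean satisfy the ES model, with a fixed window, at every output level $m$?
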